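# Equivalences among the chi measure, Hoffman constant, and distance to ill-posedness with few signings

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the equivalences of Peña, Vera, and Zuluaga, which express the chi measure of a full column rank $m\times n$ matrix as a maximum over signings of its rows. We show that if the rows are nonzero, then only the signings that define a simplicial cone are needed. This holds for arbitrary norms and extends to a class of non-diagonal weights. For matrices in general position and $2\le n\le m-2$, the worst-case number of signings used is within a factor of two of the best possible among choices of feasible signings that depend only on the signs of the maximal minors. We also characterize the fixed collections of signings whose Hoffman constants give the chi measure of every full column rank matrix. For fixed $n\ge2$, the smallest one has $\Theta(\log m)$ elements instead of $2^m$.

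## 1 Introduction

We determine how many row signings are needed to relate three condition measures of a matrix: the chi measure [1, 5, 21, 22], the Hoffman constant [10, 11], and Renegar's distance to ill-posedness [18]. Section 2 contains the definitions.

Suppose $A\in\mathbb R^{m\times n}$ has full column rank. The chi measure $\chi(A)$ bounds the solutions of all diagonally weighted least-squares problems with matrix $A$, and its variant $\bar\chi(A)$ governs the running time of the Vavasis–Ye algorithm [24]. The Hoffman constant $H(A)$ is the best constant in the error bound for the systems $Ax\le b$. The distance to ill-posedness $\mathcal R(A)$ is the size of the smallest perturbation that makes a feasible system $Ax<0$ infeasible.

Peña, Vera, and Zuluaga [14, Theorem 1] proved that for Euclidean norms

$$\chi(A)=\max_{s\in\{-1,1\}^m}H(\operatorname{Diag}(s)A)=H\left(\begin{bmatrix}A\\-A\end{bmatrix}\right),\tag{1}$$

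and that if no row of $A$ is zero then

$$\chi(A)=\max_{s\in\mathbb D(A)}H(\operatorname{Diag}(s)A)=\max_{s\in\mathbb D(A)}\frac1{\mathcal R(\operatorname{Diag}(s)A)}.\tag{2}$$

Here $\mathbb D(A)$ is the set of *feasible* signings, those for which $\operatorname{Diag}(s)Ax<0$ has a solution. The same authors later extended these identities to $\bar\chi$ and the Grassmannian condition number [15], keeping the same index sets. They also identified $\chi$ and $\bar\chi$ with Hoffman constants of box-constrained systems [17]. These identities concern Euclidean norms and diagonal weights.

Our main result (Theorem 1) replaces $\mathbb D(A)$ in (2) by the signings for which $\{x:\operatorname{Diag}(s)Ax<0\}$ is a *simplicial* cone. It also shows that the right-hand side $b=0$ suffices in the first identity of (1). The theorem holds for all norms and for a class of weights that includes the diagonally dominant ones of [6]. As an application, if all maximal minors of $A$ are positive then $\chi(A)$ and $\bar\chi(A)$ are determined by $m$ explicit square submatrices. In general, even approximating $\bar\chi(A)$ is NP-hard [23].

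We then show how far the index sets can be reduced. For matrices in general position and $2\le n\le m-2$, fewer than $\frac4m\binom mn$ feasible signings suffice in (2). In the worst case at least $\frac2m\binom mn$ are necessary if they are chosen from the signs of the maximal minors (Theorem 2). For $2\le n<m$, the $2^m$ signings in (1) can be replaced by at most $\lceil 2^{n-1}n\ln m\rceil$ signings that do not depend on $A$, and we characterize all collections that work (Theorem 3). Our lower bounds hold even if $\chi$ is only to be estimated within a fixed finite factor.

Several of our tools come from earlier work. The bases that correspond to simplicial cones were studied by Camion [3] and Shannon [20], and their relation to extreme basic solutions is due to Bland and Cho (see [2]). We handle non-diagonal weights by factoring them, as in [6, 7]. The upper bound in Theorem 2 is a count of simplicial cells of a kind familiar from the theory of arrangements (see [19]), and we claim no novelty for the count itself. Our worst-case matrices combine a higher-dimensional version of the Füredi–Palásti arrangements [8] with the residue classes of Graham and Sloane [9]. The estimates in Theorem 3(b) adapt the standard ones for covering arrays [12].

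## 2 Definition of the measures for general norms and weights

Endow $\mathbb R^m$ and $\mathbb R^n$ with arbitrary norms $\|\cdot\|$. Write $\|\cdot\|_*$ for the dual norms, and give matrices the induced operator norms. Let $A\in\mathbb R^{m\times n}$ and $U\in\mathbb R^{p\times m}$ have full column rank. The *chi measure* of $A$ relative to $U$ is

$$\chi_U(A):=\sup\{\|(A^{\mathsf T}WA)^{-1}A^{\mathsf T}W\|: W=U^{\mathsf T}\operatorname{Diag}(d)U,\ d\in\mathbb R^p_{++}\}.$$

We write $\chi(A)$ when $U$ is the identity matrix $I$. The variant $\bar\chi(A)$ is $\chi(A)$ for the Euclidean norm on $\mathbb R^m$ and the norm $x\mapsto\|Ax\|_2$ on $\mathbb R^n$.

For a polyhedron $Q\subseteq\mathbb R^m$ that meets $A(\mathbb R^n)$, let

$$h(A,Q):=\sup\left\{\frac{\operatorname{dist}(u,\{x:Ax\in Q\})}{\operatorname{dist}(Au,Q)}:Au\notin Q\right\},$$

with $\sup\emptyset=0$. For a polyhedral cone $K\subseteq\mathbb R^m$, the *Hoffman constant* and the *homogeneous Hoffman constant* (cf. [13]) are

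$$H(A,K):=\sup_{b\in A(\mathbb R^n)+K}h(A,b-K),\qquad H_0(A,K):=h(A,-K).$$

The *two-sided Hoffman constant* $H^\pm_U(A)$ is the supremum of $h(A,Q)$ over the sets $Q=\{y:\ell\le Uy\le r\}$, with $\ell,r\in\mathbb R^p$, that meet $A(\mathbb R^n)$.

If $K\ne\mathbb R^m$ and $Ax\in-\operatorname{int}K$ is feasible, the *distance to ill-posedness* is

$$\mathcal R(A,K):=\inf\{\|\Delta A\|:(A+\Delta A)x\in-\operatorname{int}K\text{ is infeasible}\}.$$

A *signing* is a vector $s\in\{-1,1\}^p$. It defines a cone and its dual cone,

$$K_s:=\{y:\operatorname{Diag}(s)Uy\ge0\},\qquad K_s^*=\{U^{\mathsf T}v:\operatorname{Diag}(s)v\ge0\}.$$

Opposite signings have the same constants. For $U=I$ and Euclidean norms we have $H(A,K_s)=H(\operatorname{Diag}(s)A)$ and $\mathcal R(A,K_s)=\mathcal R(\operatorname{Diag}(s)A)$, and $H_I^\pm(A)$ is the last term in (1).

The following fact is known [16, 18]. We include a short proof.

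**Proposition 1.** *If $K\neq\mathbb R^m$ is a polyhedral cone and $Ax\in-\operatorname{int}K$ is feasible, then*

$$H(A,K)=\frac1{\mathcal R(A,K)}=\max\{\|y\|_*:y\in K^*,\ \|A^{\mathsf T}y\|_*\le1\}.$$

*Proof.* Feasibility gives $A^{\mathsf T}y\ne0$ on $K^*\setminus\{0\}$, so the maximum exists. Call it $M$.

By separation, the perturbed system is infeasible exactly when $(A+\Delta A)^{\mathsf T}y=0$ for some nonzero $y\in K^*$. For a given $y$, this forces $\|\Delta A\|\ge\|A^{\mathsf T}y\|_*/\|y\|_*$. Equality holds for $\Delta A=-ey^{\mathsf T}A/\|y\|_*$, where $\|e\|=1$ and $y^{\mathsf T}e=\|y\|_*$. Hence $\mathcal R(A,K)=1/M$.

Convex duality gives, for all $u$ and $b$,

$$\operatorname{dist}(u,\{x:Ax\in b-K\})=\max\{y^{\mathsf T}(Au-b):y\in K^*,\ \|A^{\mathsf T}y\|_*\le1\}.$$

The right side is at most $M\operatorname{dist}(Au,b-K)$, so $H(A,K)\le M$. For the reverse inequality take $u=0$ and $b=-e$, with $e$ as above for a vector $y$ that attains $M$. □

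## 3 Equivalences via simplicial signings

Write $[p]=\{1,\dots,p\}$. Let $B\in\mathbb R^{p\times n}$ have full column rank, and let $B_J$ consist of its rows with indices in $J\subseteq[p]$. A *basis* of $B$ is an $n$-element set $J$ such that $B_J$ is non-singular.

A basis $J$ and a signing $s$ form a *simplicial pair* if every row of $\operatorname{Diag}(s)B$ is a nonnegative combination of the rows $s_jB_j$, $j\in J$. Let $\mathbb T(B)$ and $\mathcal C(B)$ be the sets of signings and of bases that occur in simplicial pairs. The members of $\mathcal C(B)$ are known as *Camion bases*. If $B$ has no zero row and $(J,s)$ is a simplicial pair, then

$$\{x:\operatorname{Diag}(s)Bx<0\}=\{x:s_jB_jx<0\text{ for all }j\in J\}\neq\emptyset.\tag{3}$$

In particular, $\mathbb T(B)\subseteq\mathbb D(B)$.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ and $U\in\mathbb R^{p\times m}$ have full column rank, and let $B=UA$. For all norms on $\mathbb R^m$ and $\mathbb R^n$,*

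$$\chi_U(A)=\max_{s\in\{-1,1\}^p}H_0(A,K_s)=\max_{s\in\{-1,1\}^p}H(A,K_s)=H_U^\pm(A).\tag{4}$$

*If $B$ has no zero row, then also*

$$\chi_U(A)=\max_{s\in\mathbb T(B)}H(A,K_s)=\max_{s\in\mathbb T(B)}\frac1{\mathcal R(A,K_s)}=\max_{J\in\mathcal C(B)}\|B_J^{-1}U_J\|.\tag{5}$$

For $U=I$ and Euclidean norms, (4) and (5) imply (1) and (2). For another example, let the rows of $U$ be the vectors $e_i$ and $e_i\pm e_j$, $i<j$. The weights are then the symmetric, strictly diagonally dominant matrices with positive diagonal. The cones $K_s$ with nonempty interior are the images of $\{y:y_1\ge\dots\ge y_m\ge0\}$ under signed permutations. So for these weights, signed permutations of the rows play the role of sign changes.

We use three building blocks. For a basis $J$ of $B$ and $c\in\mathbb R^n$, let $v^J(c)\in\mathbb R^p$ be the solution of $B^{\mathsf T}v=c$ that vanishes outside $J$. Call a vector *basic* if it vanishes outside some basis.

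The first building block is the classical formula for the chi measure [1, 5, 6], written for our setting.

**Proposition 2.** *In the setting of Theorem 1,*

$$\chi_U(A)=\max_{J\text{ basis of }B}\|B_J^{-1}U_J\|=\max_{v\ne0\text{ basic}}\frac{\|U^{\mathsf T}v\|_*}{\|B^{\mathsf T}v\|_*}.$$

*Proof.* Let $D=\operatorname{Diag}(d)$ with $d\in\mathbb R^p_{++}$. The formula of Dikin and of Ben-Tal and Teboulle [1, 5] states that for all $z\in\mathbb R^p$,

$$(B^{\mathsf T}DB)^{-1}B^{\mathsf T}Dz=\sum_{J\text{ basis of }B}\lambda_JB_J^{-1}z_J,$$

where the $\lambda_J$ sum to one and are proportional to $\det(B_J)^2\prod_{j\in J}d_j$. For $W=U^{\mathsf T}DU$ this gives $(A^{\mathsf T}WA)^{-1}A^{\mathsf T}W=\sum_J\lambda_JB_J^{-1}U_J$. Moreover, $\lambda_J\to1$ if the weights in $J$ are fixed and the others tend to zero. This proves the first identity. The second holds because $(B_J^{-1}U_J)^{\mathsf T}c=U^{\mathsf T}v^J(c)$. □

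The second building block adapts the usual description of Hoffman constants [11, 16, 25].

**Proposition 3.** *In the setting of Theorem 1, the following hold.*

*(a) Let $Q=\{y:\ell\le Uy\le r\}$, where the bounds may be infinite. If $Q$ meets $A(\mathbb R^n)$, then $h(A,Q)\le\chi_U(A)$.*

*(b) If $U=I$, then for every signing $s$,*

$$H(A,K_s)=\max\left\{\frac{\|v\|_*}{\|A^{\mathsf T}v\|_*}:v\ne0\text{ basic},\ \operatorname{Diag}(s)v\ge0\right\}.$$

*Proof.* (a) Let $P=\{x:\ell\le Bx\le r\}$, let $u\notin P$, and let $x\in P$ be nearest to $u$. There is a normal vector $c$ to $P$ at $x$ with $\|c\|_*=1$ and $c^{\mathsf T}(u-x)=\|u-x\|$. By Carathéodory's theorem, $c=B^{\mathsf T}v$ for a basic $v$ such that $v_i>0$ only if $B_ix=r_i$, and $v_i<0$ only if $B_ix=\ell_i$. Every $y\in Q$ satisfies $v^{\mathsf T}Uy\le v^{\mathsf T}Bx$, so

$$\|u-x\|=v^{\mathsf T}(Bu-Bx)\le v^{\mathsf T}U(Au-y)\le\|U^{\mathsf T}v\|_*\,\|Au-y\|.$$

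Proposition 2 gives $\|U^{\mathsf T}v\|_*\le\chi_U(A)$.

(b) For $Q=b-K_s$ the vector $v$ above satisfies $\operatorname{Diag}(s)v\ge0$, which proves "$\le$".

Conversely, let $v\neq0$ vanish outside a basis $J$ and satisfy $\operatorname{Diag}(s)v\ge0$. Choose $e$ with $\|e\|=1$ and $v^{\mathsf T}e=\|v\|_*$, and put $u=A_J^{-1}e_J$. Then $Au-e$ vanishes on $J$. Let $b_J=0$ and $b_i=Ms_i$ for $i\notin J$, with $M$ so large that $Q=b-K_s$ contains $0$ and $Au-e$. Then $\operatorname{dist}(Au,Q)\le1$. If $Ax\in Q$ then $v^{\mathsf T}Ax\le0$, whereas $v^{\mathsf T}Au=\|v\|_*$. Hence $\|u-x\|\ge\|v\|_*/\|A^{\mathsf T}v\|_*$. □

The third building block is the observation of Bland and Cho (see [2]).

**Proposition 4.** *Suppose $B$ has full column rank and no zero row. Suppose $v=v^J(c)$ has $n$ nonzero entries and is an extreme point of $\operatorname{conv}\{v^L(c):L\text{ basis of }B\}$. Then there is a simplicial pair $(J,s)$ with $\operatorname{Diag}(s)v\ge0$.*

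*Proof.* Put $s_j=\operatorname{sign}(v_j)$ for $j\in J$. For $k\notin J$ write $B_k=\sum_{j\in J}\alpha_jB_j$, where $\alpha\neq0$. Whenever $\alpha_j\ne0$, the set $L=J\setminus\{j\}\cup\{k\}$ is a basis and

$$v^L(c)=v+\frac{v_j}{\alpha_j}\Big(e_k-\sum_{i\in J}\alpha_ie_i\Big).$$

These points lie on one line through the extreme point $v$, so the nonzero numbers $v_j/\alpha_j$ have a common sign. Let $s_k$ be this sign. Then $s_kB_k=\sum_{j\in J}|\alpha_j|\,s_jB_j$. □

*Proof of Theorem 1.* Proposition 3(a) gives $H_0(A,K_s)\le H(A,K_s)\le\chi_U(A)$ for all $s$, and $H_U^\pm(A)\le\chi_U(A)$.

For the reverse inequalities, use Proposition 2 to choose a basis $J$ and a vector $b$ with $\|b\|=1$ such that $\bar x=B_J^{-1}U_Jb$ has norm $\chi_U(A)$. Choose $c$ with $\|c\|_*=1$ and $c^{\mathsf T}\bar x=\chi_U(A)$, and let $v=v^J(c)$.

The vector $U(b-A\bar x)$ vanishes on $J$, and $v$ vanishes outside $J$. Hence some signing $s$ satisfies both $\operatorname{Diag}(s)v\ge0$ and $b-A\bar x\in K_s$. The second property gives $\operatorname{dist}(A\bar x,-K_s)\le1$. By the first, every $x$ with $Ax\in-K_s$ has $c^{\mathsf T}x=v^{\mathsf T}UAx\le0$, and so $\|\bar x-x\|\ge\chi_U(A)$. Therefore $H_0(A,K_s)\ge\chi_U(A)$.

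Next let $Q=\{y:U_Jy=U_Jb,\ |U_iy|\le M\text{ for }i\notin J\}$, with $M$ so large that $b,A\bar x\in Q$. Then $\{x:Ax\in Q\}=\{\bar x\}$ and $\operatorname{dist}(0,Q)\le1$. Taking $u=0$ gives $H_U^\pm(A)\ge\chi_U(A)$. This proves (4).

Identity (5) rests on the following refinement of Proposition 2.

**Claim.** If $B$ has no zero row, then $\chi_U(A)$ is the supremum of $\|U^{\mathsf T}v\|_*/\|B^{\mathsf T}v\|_*$ over all simplicial pairs $(J,s)$ and all $v\ne0$ that vanish outside $J$ and satisfy $\operatorname{Diag}(s)v\ge0$.

Take $(J,s)$ and $v$ as in the claim. Then $y=U^{\mathsf T}v$ lies in $K_s^*$, and $A^{\mathsf T}y=B^{\mathsf T}v$. By (3), Proposition 1 applies to $K_s$. Together with (4) and Proposition 2, it gives

$$\frac{\|U^{\mathsf T}v\|_*}{\|B^{\mathsf T}v\|_*}\le\frac1{\mathcal R(A,K_s)}=H(A,K_s)\le\chi_U(A),\qquad\frac{\|U^{\mathsf T}v\|_*}{\|B^{\mathsf T}v\|_*}\le\|B_J^{-1}U_J\|\le\chi_U(A).$$

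Thus the claim implies (5).

It remains to prove the claim. Let $\mu$ be the supremum, so that $\mu\le\chi_U(A)$ by Proposition 2. Suppose $c$ is not in the span of any $n-1$ rows of $B$. Then every $v^L(c)$ has $n$ nonzero entries. The convex function $v\mapsto\|U^{\mathsf T}v\|_*$ attains its maximum over the convex hull of these vectors at an extreme point $v^J(c)$. By Proposition 4,

$$\|U^{\mathsf T}v^L(c)\|_*\le\|U^{\mathsf T}v^J(c)\|_*\le\mu\|c\|_*\quad\text{for every basis }L.$$

Such vectors $c$ are dense and $v^L(\cdot)$ is linear, so $\|U^{\mathsf T}v^L(c)\|_*\le\mu\|c\|_*$ for all $c$ and $L$. Proposition 2 now gives $\chi_U(A)\le\mu$. □

From here on, $U=I$. We say that $A$ is in *general position* if all its $n\times n$ minors are nonzero. In the setting of the next corollary, every signing that Theorem 1 discards from (2) is strictly suboptimal.

**Corollary 1.** *Let $A$ be in general position with $m\ge2n-1$, and let both norms be Euclidean. Then $H(A,K_s)<\chi(A)$ for all $s\in\mathbb D(A)\setminus\mathbb T(A)$.*

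*Proof.* Suppose $s\in\mathbb D(A)$ and $H(A,K_s)=\chi(A)$. Let $v$ attain the maximum in Proposition 3(b), and let $c=A^{\mathsf T}v\ne0$. For every basis $J$ containing the support of $v$, the vector $v_J$ minimizes $\|A_J^{\mathsf T}w\|/\|w\|$ by Proposition 2. Hence $A_Jc=\chi(A)^{-2}v_J$.

If $v$ had fewer than $n$ nonzero entries, this would give $A_kc=0$ for all $k$ outside its support. There are at least $m-n+1\ge n$ such indices, contrary to general position. So the support of $v$ is a basis $J$.

Since $v$ has the largest Euclidean norm among the vectors $v^L(c)$, it is an extreme point of their convex hull. Proposition 4 gives a simplicial pair $(J,t)$ with $t_J=s_J$. Feasibility of $s$ and (3) force $s=t$. □

For $A$ in general position and a basis $J$, define the *tableau* $T$ of $J$ by

$$A_k=\sum_{j\in J}T_{kj}A_j,\qquad k\notin J.$$

By Cramer's rule its entries are nonzero, and their signs are determined by the signs of the $n\times n$ minors of $A$. The pair $(J,s)$ is simplicial exactly when

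$$\operatorname{sign}(T_{kj})=s_ks_j\quad\text{for all }k\notin J,\ j\in J.\tag{6}$$

In that case the four entries of any $2\times2$ submatrix of $T$ have a positive product.

The next corollary uses the known description of the simplicial cells of a cyclic arrangement (cf. [20]). We rederive the part we need.

**Corollary 2.** *Suppose $m>n$ and all $n\times n$ minors of $A$ are positive. Then, for all norms,*

$$\chi(A)=\max_J\|A_J^{-1}I_J\|,$$

*where $J$ runs over the $m$ sets of $n$ cyclically consecutive indices. If $m-n$ is odd, then also $\chi(A)=H(A,K_s)$ for the single signing $s_i=(-1)^i$.*

*Proof.* For a basis $J$ let $\nu(i)=|\{j\in J:j<i\}|$. Cramer's rule gives

$$\operatorname{sign}(T_{kj})=(-1)^{\nu(j)+\nu(k)}\operatorname{sign}(j-k).$$

If $J$ is not cyclically consecutive, there are $i,j\in J$ and $k,l\notin J$ with $i<k<j<l$ or $k<i<l<j$. Then $T_{ki}T_{kj}T_{li}T_{lj}<0$, so $J\notin\mathcal C(A)$. The first assertion follows from (5) and Proposition 2.

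Now let $(J,t)$ be a simplicial pair and fix $k\notin J$. By (6), up to a common sign, $t_j=(-1)^{\nu(j)}\operatorname{sign}(j-k)$ for $j\in J$. If $J$ is an ordinary interval, this gives $t_J=\pm s_J$. Otherwise its complement is an interval, so for $j\in J$ we have $\nu(j)=j-1$ if $j<k$ and $\nu(j)=j-1-(m-n)$ if $j>k$. For odd $m-n$ we again get $t_J=\pm s_J$. The claim above and Proposition 3(b) give $\chi(A)\le H(A,K_s)$, and (4) gives the reverse inequality. □

## 4 Number of signings needed for the equivalences

Fix arbitrary norms on $\mathbb R^m$ and $\mathbb R^n$. A nonempty collection $\mathbb F\subseteq\{-1,1\}^m$ *captures* a class of full column rank matrices if $\chi(A)=\max_{s\in\mathbb F}H(A,K_s)$ for every $A$ in the class. It *approximately captures* the class if there is a finite $\gamma$ such that $\chi(A)\le\gamma\max_{s\in\mathbb F}H(A,K_s)$ for every $A$ in the class.

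For $A$ in general position, let $[A]$ be the class of matrices whose $n\times n$ minors have the same signs as those of $A$. Our first result concerns feasible signings, as in (2).

**Theorem 2.** *Let $2\le n\le m-2$.*

*(a) For every $A\in\mathbb R^{m\times n}$ in general position, the class $[A]$ is captured by a collection $\mathbb F\subseteq\mathbb T(A)$ with*

$$|\mathbb F|\le\frac{2}{1+\max\{n,m-n\}}\binom mn.$$

*(b) There is $A\in\mathbb R^{m\times n}$ in general position such that every $\mathbb F\subseteq\mathbb D(A)$ that approximately captures $[A]$ satisfies*

$$|\mathbb F|\ge\frac2m\binom mn.$$

The ratio of the two bounds is less than two, and it tends to one when $n/m\to0$ or $n/m\to1$. For comparison, in general position $\mathbb D(A)$ consists of $\sum_{k<n}\binom{m-1}k$ opposite pairs [4]. The bound in (a) is less than $4/n$ times this number. For fixed $m-n$ it is $O(m^{m-n-1})$, whereas (2) uses $(1-o(1))2^{m-1}$ pairs.

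Our second result allows infeasible signings, as in (1).

**Theorem 3.** *Let $2\le n<m$.*

*(a) The following are equivalent for a nonempty $\mathbb F\subseteq\{-1,1\}^m$:*

- *(i) $\mathbb F$ captures the class of all full column rank $m\times n$ matrices;*
- *(ii) $\mathbb F$ approximately captures that class;*
- *(iii) for every $n$-element set $J\subseteq[m]$ and every $\sigma\in\{-1,1\}^J$, some $s\in\mathbb F$ has $s_J=\pm\sigma$.*

*(b) The least size $N$ of such a collection satisfies*

$$2^{n-3}\log_2(m-n+2)\le N\le\lceil2^{n-1}n\ln m\rceil.$$

*(c) If $n\ge6$ and $m\ge4n^2$, there is $A\in\mathbb R^{m\times n}$ in general position such that every $\mathbb F\subseteq\{-1,1\}^m$ that approximately captures $[A]$ satisfies*

$$|\mathbb F|\ge2^{n-9}n^{-1/2}\log_2\lfloor m/4\rfloor.$$

Thus, in the range of (c), knowing the signs of all maximal minors saves at most a factor $O(n^{3/2})$ in the worst case over a collection fixed in advance.

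The lower bounds rest on two more building blocks. The first shows that a submatrix that becomes singular is detected by only one pair of sign patterns on its rows.

**Proposition 5.** *Let $2\le n<m$, and suppose $\bar A_J$ is the only singular $n\times n$ submatrix of $\bar A\in\mathbb R^{m\times n}$. Then $\bar A_J^{\mathsf T}g=0$ has a nonzero solution $g$ that is unique up to scaling and has no zero entry. If $\mathbb F$ approximately captures a sequence of matrices in general position converging to $\bar A$, then $s_J=\pm\operatorname{sign}(g)$ for some $s\in\mathbb F$.*

*Proof.* Any $n-1$ indices lie in an $n$-element set other than $J$, so any $n-1$ rows of $\bar A$ are independent. This proves the first assertion.

Along the sequence, $\chi$ tends to infinity by Proposition 2. Suppose $s_J\ne\pm\operatorname{sign}(g)$. Consider the compact set of vectors $v$ with at most $n$ nonzero entries, $\|v\|_*=1$, and $\operatorname{Diag}(s)v\ge0$. On this set $\bar A^{\mathsf T}v\ne0$. By Proposition 3(b), $H(\cdot,K_s)$ is therefore bounded along the sequence. This cannot be the case for every $s\in\mathbb F$. □

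The second gives a class $[A]$ in which many submatrices can become singular, one at a time. A vector *alternates* on a set of indices if its entries there, in increasing order of index, are nonzero and alternate in sign.

**Proposition 6.** *Let $2\le n<m$. There are $A\in\mathbb R^{m\times n}$ in general position and an integer $r$ such that the family*

$$\mathcal J=\Big\{J\subseteq[m]:|J|=n,\ \sum_{j\in J}j\equiv r\text{ or }r+1\pmod m\Big\}$$

*has at least $\frac2m\binom mn$ members, and every $J\in\mathcal J$ has the following properties.*

*(a) If $\mathbb F$ approximately captures $[A]$, then some $s\in\mathbb F$ alternates on $J$.*

*(b) If $s\in\mathbb D(A)$ alternates on $J$, then $(J,s)$ is a simplicial pair.*

*Proof.* Averaging over the $m$ residues gives an $r$ with $|\mathcal J|\ge\frac2m\binom mn$. Let $f(\theta)=\cos n\theta$ for even $n$ and $f(\theta)=\sin n\theta$ for odd $n$. Define the row vector

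$$a(\theta)=\big(\cos^{n-2}\theta,\ \cos^{n-3}\theta\sin\theta,\ \dots,\ \sin^{n-2}\theta,\ f(\theta)\big)\in\mathbb R^n.$$

There is a constant $\kappa_n\ne0$ such that

$$\det\big[a(\theta_j)\big]_{j=1}^n=\kappa_n\sin(\theta_1+\dots+\theta_n)\prod_{j<l}\sin(\theta_l-\theta_j).\tag{7}$$

To see this, put $\Sigma=\sum_j\theta_j$. The Vandermonde determinant with entries $e^{\mathrm ik\theta_j}$, $k=1-n,3-n,\dots,n-1$, equals $V=\prod_{j<l}2\mathrm i\sin(\theta_l-\theta_j)$. A fixed invertible change of columns turns the entries of $a(\theta)$ into $e^{\mathrm ik\theta}$, $k=2-n,4-n,\dots,n-2$, followed by $e^{\mathrm in\theta}+(-1)^ne^{-\mathrm in\theta}$. Splitting the last column gives the determinant $Ve^{\mathrm i\Sigma}-Ve^{-\mathrm i\Sigma}$, which proves (7).

Let $A$ have rows $a(\theta_j)$, where

$$\theta_j=\frac\pi m\Big(j-\frac{r+1/2}n\Big),\qquad j\in[m].$$

For an $n$-element set $L$, the distance from $\sum_{j\in L}\theta_j$ to $\pi\mathbb Z$ is at least $\pi/(2m)$, with equality exactly when $L\in\mathcal J$. By (7), $A$ is in general position.

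Fix $J\in\mathcal J$. For $\tau\in[0,1]$, define $A(\tau)$ by shifting every $\theta_j$, $j\in J$, by $\tau\pi/(2mn)$ in the direction that brings their sum into $\pi\mathbb Z$ at $\tau=1$. Any other $n$-element set shares at most $n-1$ indices with $J$, so its sum moves by less than $\pi/(2m)$. All differences $\theta_l-\theta_j$ with $j<l$ stay in $(0,\pi)$. By (7), $A(\tau)\in[A]$ for $\tau<1$, and $A(1)_J$ is the only singular $n\times n$ submatrix of $A(1)$.

The maximal minors of the first $n-1$ columns of $A(1)_J$ are products of factors $\sin(\theta_l-\theta_j)$ with $j<l$, so they are positive. By Cramer's rule, the vector $g$ of Proposition 5 alternates on $J$. That proposition gives (a).

For (b), let $k\notin J$. Consider the linear dependence among the rows of $A(\tau)$ indexed by $J\cup\{k\}$, with the signed $n\times n$ minors as coefficients. As $\tau\to1$, the coefficient of row $k$ tends to zero and the remaining coefficients tend to a nonzero multiple of $g$. Hence row $k$ of the tableau of $J$ alternates for $\tau$ near $1$. The same holds for $A$, because tableau signs are constant on $[A]$. If $s$ alternates on $J$, it follows that $s_kA_k$ or $-s_kA_k$ is a positive combination of the rows $s_jA_j$, $j\in J$. Feasibility of $s$ excludes the second case. □

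*Proof of Theorem 2.* (a) By (6), $\mathbb T(\cdot)$ is constant on $[A]$. Let $\mathbb F$ contain one signing from each opposite pair in $\mathbb T(A)$. Then $\mathbb F$ captures $[A]$ by Theorem 1. By (6) again, the basis of a simplicial pair determines its signing up to sign, so $|\mathbb F|\le|\mathcal C(A)|$.

Let $J\in\mathcal C(A)$ have tableau $T$. Take distinct $i,j\in J$ and distinct $k,l\notin J$, and put

$$\rho=\frac{T_{kj}T_{li}}{T_{ki}T_{lj}}>0.$$

In the tableau of $J\setminus\{j\}\cup\{k\}$, the entries in rows $j,l$ and columns $k,i$ are

$$\frac1{T_{kj}},\qquad-\frac{T_{ki}}{T_{kj}},\qquad\frac{T_{lj}}{T_{kj}},\qquad T_{li}-\frac{T_{lj}T_{ki}}{T_{kj}}.$$

Their product is $(1-\rho)(T_{ki}T_{lj})^2/T_{kj}^4$. So this basis can lie in $\mathcal C(A)$ only if $\rho<1$. Interchanging $k$ with $l$, or $i$ with $j$, replaces $\rho$ by $1/\rho$. Consequently, if $J\setminus\{j\}\cup\{k\}$ lies in $\mathcal C(A)$, then neither $J\setminus\{j\}\cup\{l\}$ nor $J\setminus\{i\}\cup\{k\}$ does.

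Thus each $(n-1)$-element set lies in at most two members of $\mathcal C(A)$, and each $(n+1)$-element set contains at most two. Double counting gives

$$n\,|\mathcal C(A)|\le2\binom m{n-1},\qquad(m-n)\,|\mathcal C(A)|\le2\binom m{n+1}.$$

Hence $|\mathcal C(A)|$ is at most both $\frac2{m-n+1}\binom mn$ and $\frac2{n+1}\binom mn$.

(b) Take $A$ and $\mathcal J$ from Proposition 6. For each $J\in\mathcal J$, some $s\in\mathbb F$ forms a simplicial pair with $J$. The rows $s_jA_j$, $j\in J$, then generate the extreme rays of the cone spanned by all rows of $\operatorname{Diag}(s)A$. No two rows of $A$ are parallel, so $s$ determines $J$. Therefore $|\mathbb F|\ge|\mathcal J|$. □

*Proof of Theorem 3.* (a) Clearly (i) implies (ii).

Assume (ii), and fix $J$ and $\sigma$. Choose rows $\bar A_j$, $j\in J$, that have rank $n-1$ and satisfy $\sum_{j\in J}\sigma_j\bar A_j=0$. Any $n-1$ of them are independent. Add the other rows one at a time, each outside the span of any $n-1$ earlier rows. Then $\bar A_J$ is the only singular $n\times n$ submatrix of $\bar A$. Matrices in general position are dense, so Proposition 5 gives (iii).

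Assume (iii), and let $v$ attain the last maximum in Proposition 2. After replacing $v$ by $-v$ if necessary, $\operatorname{Diag}(s)v\ge0$ for some $s\in\mathbb F$. Proposition 3(b) gives $H(A,K_s)\ge\chi(A)$, and (i) follows from (4).

(b) Condition (iii) consists of $2^{n-1}\binom mn<m^n$ requirements. A uniformly random signing meets a given one with probability $2^{1-n}$. So $\lceil2^{n-1}n\ln m\rceil$ independent signings all miss it with probability at most $m^{-n}$. The union bound proves the upper estimate.

For the lower estimate, say that a collection *separates* a set of indices if for any two of them, $i\neq j$, it contains a signing with $s_i\ne s_j$. Separating $q$ indices takes at least $\log_2q$ signings. For $n=2$, condition (iii) implies that $\mathbb F$ separates $[m]$, which suffices. For $n\ge3$, we may assume $s_1=1$ for all $s\in\mathbb F$. Split $\mathbb F$ into $2^{n-3}$ classes according to $(s_1,\dots,s_{n-2})$. By (iii), each class separates the last $m-n+2$ indices.

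(c) Take $A$ and $\mathcal J$ from Proposition 6. Put $q=\lfloor m/4\rfloor\ge n^2$ and $k=n-5$.

We first bound the number $a_k$ of $k$-element subsets of $[q]$ on which a given signing $s$ alternates. Fix $t>0$, start from $(\alpha,\beta)=(1,1)$, and read $s_1,\dots,s_q$ in order. Replace $\alpha$ by $\alpha+t\beta$ at each entry $+1$, and $\beta$ by $\beta+t\alpha$ at each entry $-1$. Then $\alpha-1$ and $\beta-1$ are the generating functions of the alternating subsequences that end in $+1$ and $-1$, respectively. Each update is linear, with spectral norm $t/2+\sqrt{1+t^2/4}\le e^{t/2}$. At the end we therefore have $a_kt^k\le\alpha+\beta\le2e^{qt/2}$.

The choice $t=2k/q$ gives $a_k\le2(eq/(2k))^k$. Since $q\ge k^2$, we have $\binom qk\ge q^k/(2\,k!)$. Also $k!\le e\sqrt k\,(k/e)^k$. Hence

$$a_k\Big/\binom qk\le4e\sqrt k\,2^{-k}\le2^{9-n}\sqrt n.$$

By averaging, there is a $k$-element set $L\subseteq[q]$ such that the collection $\mathbb F_L$ of members of $\mathbb F$ that alternate on $L$ has size at most $2^{9-n}\sqrt n\,|\mathbb F|$.

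Now let $q<i<j\le2q$. The sums of three distinct elements of $\{2q+1,\dots,m\}$ take $3(m-2q-3)+1\ge m$ consecutive values. So three such elements extend $L\cup\{i,j\}$ to a set $J\in\mathcal J$. By Proposition 6(a), some $s\in\mathbb F$ alternates on $J$. This signing lies in $\mathbb F_L$ and has $s_i\ne s_j$. Thus $\mathbb F_L$ separates $q$ indices, so $|\mathbb F_L|\ge\log_2q$, and (c) follows. □

## 5 Conclusion

For a full column rank matrix without zero rows, and for arbitrary norms, we have

$$\chi(A)=\max_{s\in\mathbb T(A)}H(A,K_s)=\max_{s\in\mathbb T(A)}\frac1{\mathcal R(A,K_s)}=\max_{J\in\mathcal C(A)}\|A_J^{-1}I_J\|.$$

For Euclidean norms, each term in the last maximum is a singular value computation. So $\chi$ and $\bar\chi$ can be evaluated efficiently on any class of matrices whose Camion bases can be listed efficiently, such as the matrices with positive maximal minors.

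Theorems 2 and 3 show that, in their respective settings, the index sets cannot be reduced much further. Two gaps remain. One is the factor of less than two in Theorem 2. The other is the gap in Theorem 3(b), which is of order $n$ when $m\ge 2n$ and which Theorem 3(a) reduces to a question about covering arrays.
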